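\documentclass[aps,twocolumn,pra]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Relative Entropy Criterion for\\ Classical Relative Majorization with a Correlated Catalyst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(p,q)$ and $(p',q')$ be pairs of probability distributions on a finite alphabet, with $q$ and $q'$ of full support. Rethinasamy and Wilde proved that the first pair can be converted to the second, with arbitrarily small error in $p'$ and with a catalyst that becomes arbitrarily weakly correlated with the output, if and only if $D(p\Vert q)\geq D(p'\Vert q')$. The second distribution of their catalyst is uniform. We give a short, self-contained proof. The catalyst is built from an integer counter that is multiplied by a quotient of likelihood ratios, and its state is a stationary distribution of the resulting Markov chain. A single moment inequality bounds the error. The proof uses no block coding, typicality, rational approximation, or earlier theorem on catalysis. It also gives the exact version of the theorem, in which the inequality is strict, a condition on the min-relative entropy is added, and the relative spectra are assumed to differ. The original assumption there that $q$ and $q'$ are rational is not needed.
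\end{abstract}


\maketitle

\section{Introduction}

When can a single noisy operation turn one pair of probability distributions into another? The question goes back to Blackwell's comparison of experiments \cite{Blackwell}. A pair $(p,q)$ is said to relatively majorize $(p',q')$ if some classical channel sends $p$ to $p'$ and $q$ to $q'$. Ordinary majorization is the case in which $q$ and $q'$ are uniform.

More conversions become possible if one may borrow a catalyst \cite{JP}, and more still if the catalyst may end up correlated with the output \cite{Muller}. Rethinasamy and Wilde \cite{RW} posed the following version of the task. The catalyst is a pair $(r,\eta)$, where $\eta$ is uniform on the support of $r$. A channel must send $q\otimes\eta$ to $q'\otimes\eta$, and it must send $p\otimes r$ to a nearly product distribution with marginals $p'$ and $r$.

Assume that the alphabet is finite and that $q$ and $q'$ have full support. The main theorem of \cite{RW} says that this task can be carried out with arbitrarily small error in $p'$ precisely when $D(p\Vert q)\geq D(p'\Vert q')$, where
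\begin{equation}
D(p\Vert q):=\sum_x p(x)\ln\frac{p(x)}{q(x)}.
\end{equation}
A companion theorem treats zero error for rational $q$ and $q'$. It involves the min-relative entropy
\begin{equation}
D_0(p\Vert q):=-\ln\sum_{x:p(x)>0}q(x),
\end{equation}
and it assumes that the two pairs have different \emph{relative spectra}. The relative spectrum of $(p,q)$ is the set of values taken by $p(x)/q(x)$.

The proof in \cite{RW} is a reduction to M\"uller's theorem on majorization \cite{Muller}, which contains the hard part. The simplest later argument that we know, due to Shiraishi and Sagawa \cite{SS}, converts many copies at once by means of Stein's lemma and stores the unfinished copies in the catalyst. It gives neither the uniform $\eta$ nor zero error.

In this paper we prove both theorems directly. The catalyst holds an integer $i$ between $1$ and $n$. On input $x$, the channel draws a letter $y$ from the target distribution and, up to rounding, updates
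\begin{equation}
i\;\longmapsto\; i\cdot\frac{q(x)}{p(x)}\cdot\frac{p'(y)}{q'(y)}.
\label{eq:rule}
\end{equation}
This factor makes the channel compatible with $q\otimes\eta\mapsto q'\otimes\eta$. Its logarithm has mean $D(p'\Vert q')-D(p\Vert q)$. When the mean is negative, a stationary counter rarely overflows, and overflow is the only source of error. To weaken the correlations, we keep several counters and use one chosen at random.

As in \cite{RW}, the results extend to pairs of commuting quantum states, by diagonalizing each pair. We make no claim about noncommuting states.

\section{Main result}

The two theorems and the corollary below carry the same numbers as in \cite{RW}. Appendix~\ref{app:not} fixes notation, Appendix~\ref{app:lem} proves four lemmas, and Appendices~\ref{app:thm1}--\ref{app:cor} deduce the results. Throughout, catalysts are finite and $\eta$ is uniform on the support of $r$.

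\begin{theorem}[Exact Pair Transformations]
\label{thm:exact}
Let $p,q,p',q'$ be distributions on a finite alphabet, with $q$ and $q'$ of full support. Consider two statements:
\begin{enumerate}
\item $D(p\Vert q)>D(p'\Vert q')$ and $D_0(p\Vert q)\geq D_0(p'\Vert q')$.
\item For every $\gamma>0$, there are a distribution $r$ and a channel $\Lambda$ such that
\begin{enumerate}
\item $t':=\Lambda(p\otimes r)$ has marginals $p'$ and $r$,
\item $\Lambda(q\otimes\eta)=q'\otimes\eta$,
\item $D(t'\Vert p'\otimes r)<\gamma$.
\end{enumerate}
\end{enumerate}
Statement 1 implies statement 2. If the relative spectra of $(p,q)$ and $(p',q')$ differ, then the two statements are equivalent.
\end{theorem}

This contains Theorem~1 of \cite{RW}, which also requires $q$ and $q'$ to be rational. Once a small error is tolerated, only the relative entropy matters.

\begin{theorem}[Approximate Pair Transformations]
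\label{thm:approx}
Let $p,q,p',q'$ be distributions on a finite alphabet, with $q$ and $q'$ of full support. These statements are equivalent:
\begin{enumerate}
\item $D(p\Vert q)\geq D(p'\Vert q')$.
\item For every $\varepsilon\in(0,1)$ and $\gamma>0$, there are distributions $r$ and $p'_\varepsilon$ and a channel $\Lambda$ such that
\begin{enumerate}
\item $t'_\varepsilon:=\Lambda(p\otimes r)$ has marginals $p'_\varepsilon$ and $r$,
\item $\Lambda(q\otimes\eta)=q'\otimes\eta$,
\item $\frac12\Vert p'-p'_\varepsilon\Vert_1\leq\varepsilon$,
\item $D(t'_\varepsilon\Vert p'_\varepsilon\otimes r)<\gamma$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For uniform $q$ and $q'$, the criterion is a comparison of Shannon entropies.

\begin{corollary}
\label{cor}
Let $p$ and $p'$ be distributions on a finite alphabet. Then $H(p)\leq H(p')$ if and only if, for every $\varepsilon\in(0,1)$ and $\gamma>0$, conditions (a), (c), and (d) of Theorem~\ref{thm:approx} can be met with a doubly stochastic $\Lambda$.
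\end{corollary}

\section{Discussions and Implications}

The counter can be read as a battery. Confining it to the first $i$ of its $n$ values stores $\ln(n/i)$ nats of distinguishability from the uniform distribution. Under \eqref{eq:rule}, reading $x$ deposits $\ln[p(x)/q(x)]$ and writing $y$ withdraws $\ln[p'(y)/q'(y)]$. The relative entropy criterion compares the average deposit with the average withdrawal. Since the battery absorbs the fluctuations, there is no need to average them out over a block of copies.

Table~\ref{table} shows what this saves. The catalyst is returned exactly because it is defined as a stationary distribution, which never has to be computed. The distribution $\eta$ is uniform from the start, because the rounding in \eqref{eq:rule} is built from the uniform measure on an interval. Irrational ratios cause no difficulty for the same reason.

The proof is also quantitative. Suppose that, for some $\theta\in(0,1)$,
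\begin{equation}
\rho:=\exp\!\big(\theta\,[D_{1+\theta}(p'\Vert q')-D_{1-\theta}(p\Vert q)]\big)<1,
\end{equation}
where $D_\alpha(p\Vert q):=\frac{1}{\alpha-1}\ln\sum_x p(x)^\alpha q(x)^{1-\alpha}$. By Lemma~\ref{lem:counter}, conditions (a)--(c) of Theorem~\ref{thm:approx} can then be met by a catalyst with at most
\begin{equation}
n=\left\lceil\left(\frac{\rho}{(1-\rho)\,\varepsilon}\right)^{1/\theta}\right\rceil
\end{equation}
letters. On an alphabet of size $k$, Lemma~\ref{lem:choice} meets condition (d) with $\lceil k/\gamma\rceil$ copies of this catalyst. That last step is costly in size, and we make no claim of optimality. Bounds on the size of correlated catalysts are studied in \cite{RT}.

\begin{table*}
\begin{tabular}{|l|l|l|l|l|}
\hline
Proof & Pairs treated & Uniform $\eta$ & Zero error & Main tools\\
\hline\hline
Ref.~\cite{RW} & classical & yes & for rational $q,q'$ &
\parbox[t]{6.6cm}{\raggedright theorems of M\"uller and Klimesh, embedding, rational approximation, channel splitting\strut}\\
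\hline
Ref.~\cite{SS} & quantum & no & no &
\parbox[t]{6.6cm}{\raggedright Stein's lemma, smoothed max-relative entropy, test-and-prepare channel, many-copy catalyst\strut}\\
\hline
This paper & classical & yes & yes &
\parbox[t]{6.6cm}{\raggedright a stationary counter, a moment inequality, a random choice among catalysts\strut}\\
\hline
\end{tabular}
\caption{Three proofs of the relative entropy criterion. The column ``Zero error'' refers to Theorem~\ref{thm:exact}, under its hypotheses.}
\label{table}
\end{table*}

\section{Related work}

M\"uller \cite{Muller} treated uniform $q=q'$ with an intricate explicit catalyst. Rethinasamy and Wilde \cite{RW} reduced general pairs to that case with the embedding channel of \cite{Brandao}, and they used a theorem of Klimesh \cite{Klimesh} to obtain the strict inequality in Theorem~\ref{thm:exact}.

The later proofs that we know all adapt the cyclic many-copy catalyst of Duan, Feng, Li, and Ying \cite{Duan}; see \cite{Review} for a survey and \cite{APS} for a recent general form. Shiraishi and Sagawa \cite{SS} proved Theorem~\ref{thm:approx} in this way for arbitrary quantum states, with a second catalyst state that is in general not uniform. Wilming \cite{Wilming} obtained exact marginals for uniform $q=q'$, without a bound on the correlations, by combining typicality with convexity. Lai and Zhang \cite{LZ} combined the cyclic catalyst with convexity to obtain exact thermal conversions to full-rank targets. They need no rationality assumption, and they allow the catalyst a nontrivial Hamiltonian. We take the convexity step in Appendix~\ref{app:thm1} from these last two papers.

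The other ingredients also have precedents. On a logarithmic scale, \eqref{eq:rule} is the shift of an ideal weight in the theory of fluctuating work \cite{AMOP}, and batteries with a lowest level were studied in \cite{LMH}. An integer that is rescaled by probabilities is the basis of Duda's asymmetric numeral systems \cite{Duda}. The moment inequality is the usual one for random affine recursions \cite{Kesten}. It is well known that fixed points give correlated catalysts \cite{Review,LL}. Completing a subchannel is standard in relative submajorization \cite{Renes}. The correlation bound in Lemma~\ref{lem:choice} is a classical form of the convex-split lemma \cite{ADJ}. Our contribution is to assemble these ideas into a finite catalyst with uniform $\eta$ that replaces the many-copy construction. We are not aware of an earlier proof along these lines.

\section{Conclusion}

For classical pairs whose second distributions have full support, the relative entropy criterion expresses the negative drift of a single counter. This gives short proofs of both theorems of \cite{RW} and removes the rationality assumption from the exact one.

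The channel reads the input letter and evaluates its likelihood ratio, so the argument is classical. It would be interesting to find an analogue of \eqref{eq:rule} for noncommuting states. Another question is whether a single counter can achieve small correlations, without the copies used in Lemma~\ref{lem:choice}.

\appendix

\section{Notations and Definitions}
\label{app:not}

Fix an alphabet $\X$ of size $k$ and distributions $p,q,q'$ on it, with $q$ and $q'$ of full support. Write $S:=\supp p$, $q(A):=\sum_{x\in A}q(x)$, and $[n]:=\{1,\dots,n\}$. A \emph{channel} is a nonnegative matrix whose columns sum to one. For a \emph{subchannel}, the columns sum to at most one. Inequalities between vectors or matrices are entrywise.

\begin{definition}[Protocol]
A \emph{protocol} consists of a distribution $r$ with finite support $T$ and a channel $\Lambda$ on $\X\times T$, such that $\Lambda(q\otimes\eta)=q'\otimes\eta$ and $t:=\Lambda(p\otimes r)$ has second marginal $r$. Its \emph{output} is the first marginal $w$ of $t$, and its \emph{correlation} is $D(t\Vert w\otimes r)$. The set of all outputs of protocols is denoted by $\R$.
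\end{definition}

Nothing is lost by taking $T$ as the catalyst alphabet, since $\Lambda(q\otimes\eta)=q'\otimes\eta$ forces $\Lambda$ to map $\X\times T$ into itself.

We use the inequalities of Jensen and Markov, and the continuity and convexity of $D(\,\cdot\,\Vert q')$, which is positive except at $q'$. We need two further textbook facts:
\begin{enumerate}
\item[(F1)] Every Markov chain on a finite set has a stationary distribution.
\item[(F2)] A convex subset of a finite-dimensional real affine space contains the interior of its closure \cite[Theorem~6.3]{Rock}.
\end{enumerate}
Fact (F2) is used only for Theorem~\ref{thm:exact}.

\section{Technical Lemmas}
\label{app:lem}

\begin{lemma}[Completion]
\label{lem:complete}
Let $\mu$ and $\nu$ be strictly positive vectors with $\sum_a\mu(a)\leq\sum_b\nu(b)$, and let $K$ be a subchannel with $K\mu\leq\nu$. Then there is a channel $\bar K\geq K$ with $\bar K\mu\leq\nu$. If the two sums are equal, then $\bar K\mu=\nu$.
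\end{lemma}

\begin{proof}
Put $d(a):=1-\sum_bK(b|a)$, $g:=\nu-K\mu$, and $G:=\sum_bg(b)$. The hypothesis gives $\sum_ad(a)\mu(a)\leq G$. If $G=0$, then $d=0$ and we take $\bar K=K$. Otherwise take $\bar K(b|a):=K(b|a)+d(a)g(b)/G$, so that $\bar K\mu\leq K\mu+g=\nu$. The last claim holds because a channel preserves the sum of the entries.
\end{proof}

The next lemma contains the construction.

\begin{lemma}[Stationary counter]
\label{lem:counter}
Let $B\subseteq\X$ satisfy $q'(B)\geq q(S)$, and let $v$ be a distribution supported in $B$ with $D(v\Vert q')<D(p\Vert q)$. Then $v$ is a limit of elements of $\R$ supported in $B$.

More precisely, let $X\sim p$ and $Y\sim v$ be independent, and set
\begin{equation}
z(x,y):=\frac{q(x)\,v(y)}{p(x)\,q'(y)},\qquad Z:=z(X,Y).
\end{equation}
There is a $\theta\in(0,1)$ with $\rho:=\E Z^\theta<1$. For any such $\theta$ and any $n\geq1$, some protocol with $|T|\leq n$ has an output $w$ supported in $B$ with
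\begin{equation}
\frac12\Vert w-v\Vert_1\leq\frac{\rho}{(1-\rho)\,n^\theta}.
\label{eq:error}
\end{equation}
\end{lemma}

\begin{proof}
At $\theta=0$, the function $\theta\mapsto\E Z^\theta$ equals $1$ and has derivative $\E\ln Z=D(v\Vert q')-D(p\Vert q)<0$. So a suitable $\theta$ exists.

\textbf{The channel.} On input $(x,i)\in S\times[n]$, draw $y\sim v$ and, independently, $u$ uniform on $(i-1,i]$. Emit $(y,\lceil z(x,y)u\rceil)$, unless $z(x,y)u>n$, an event that we call \emph{overflow}. Leaving out the overflows defines a subchannel $K$ from $S\times[n]$ to $B\times[n]$.

Fix $x\in S$, $y\in\supp v$, and $j\in[n]$. The intervals $(i-1,i]$ are disjoint and have unit length, and the $u$ with $\lceil z(x,y)u\rceil=j$ form an interval of length $1/z(x,y)$. Hence $\sum_iK(y,j|x,i)\leq v(y)/z(x,y)$, and
\begin{equation}
\sum_{x\in S,\;i\in[n]}K(y,j|x,i)\,q(x)\leq\sum_{x\in S}p(x)\,q'(y)=q'(y).
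\label{eq:ref}
\end{equation}
For $y\in B\setminus\supp v$, the left side is zero. Apply Lemma~\ref{lem:complete} with $\mu(x,i)=q(x)$ and $\nu(y,j)=q'(y)$, whose sums are $nq(S)\leq nq'(B)$. This gives a channel $\bar K\geq K$ from $S\times[n]$ to $B\times[n]$ for which the left side of \eqref{eq:ref} is still at most $q'(y)$. The channel $\bar K$ is realized by the procedure above if, on overflow, we draw from the normalized column $(x,i)$ of $\bar K-K$.

\textbf{The catalyst.} With $X\sim p$ as its first input, $\bar K$ induces a Markov chain on $[n]$. By (F1), this chain has a stationary distribution $r$. Let $I\sim r$ be independent of $(X,Y)$. Run the procedure on $(X,I)$, with $Y$ as the letter drawn from $v$, and call the result $(Y',J)$. Then $J\sim r$, and the law $w$ of $Y'$ is supported in $B$.

\textbf{The error.} Without overflow, $J=\lceil Zu\rceil$. With overflow, $J\leq n<Zu$. Since $u\leq I$, in both cases
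\begin{equation}
J\leq ZI+1.
\end{equation}
Now use $(a+1)^\theta\leq a^\theta+1$, stationarity, and the independence of $Z$ and $I$:
\begin{equation}
\E I^\theta=\E J^\theta\leq\rho\,\E I^\theta+1.
\end{equation}
Thus $\E I^\theta\leq1/(1-\rho)$. Since $Y'=Y$ unless there is an overflow, Markov's inequality gives
\begin{equation}
\frac12\Vert w-v\Vert_1\leq\Pr[ZI>n]\leq\frac{\rho\,\E I^\theta}{n^\theta},
\end{equation}
and \eqref{eq:error} follows.

\textbf{The remaining inputs.} Let $T:=\supp r$. Because $J\sim r$, the columns of $\bar K$ indexed by $S\times T$ are supported in $B\times T$. Padding these columns with zeros gives a subchannel $M$ on $\X\times T$, and the bound \eqref{eq:ref} for $\bar K$ gives $M(q\otimes\eta)\leq q'\otimes\eta$. By Lemma~\ref{lem:complete}, there is a channel $\Lambda\geq M$ with $\Lambda(q\otimes\eta)=q'\otimes\eta$. The columns indexed by $S\times T$ already sum to one, so they are unchanged. Therefore $\Lambda(p\otimes r)$ is the law of $(Y',J)$, and $(r,\Lambda)$ is a protocol with output $w$.
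\end{proof}

\begin{lemma}[Random choice of catalyst]
\label{lem:choice}
The set $\R$ is convex. For every $w\in\R$ and $\ell\geq1$, some protocol has output $w$ and correlation at most $(k-1)/\ell$.
\end{lemma}

\begin{proof}
For $a\in[\ell]$, let $(r_a,\Lambda_a)$ be a protocol with output $w_a$, and put $t_a:=\Lambda_a(p\otimes r_a)$. Let $\lambda$ be a distribution on $[\ell]$. Use $r_1\otimes\dots\otimes r_\ell$ as the catalyst, and with probability $\lambda_a$ apply $\Lambda_a$ to the system and the $a$th factor. Each choice sends $q\otimes\eta$ to $q'\otimes\eta$, where $\eta$ is uniform on the product of the supports. On input $p$, the final distribution is
\begin{equation}
t(y,j_1,\dots,j_\ell)=\sum_a\lambda_a\,t_a(y,j_a)\prod_{b\neq a}r_b(j_b).
\end{equation}
Its marginals are $\sum_a\lambda_aw_a$ and $r_1\otimes\dots\otimes r_\ell$. This proves convexity.

Now take $\ell$ copies of one protocol $(r,\Lambda)$ with output $w$, and take $\lambda$ uniform. The density of $t$ with respect to $w\otimes r^{\otimes\ell}$ is
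\begin{equation}
F=\frac1\ell\sum_af(y,j_a),\qquad f(y,j):=\frac{t_1(y,j)}{w(y)\,r(j)}.
\end{equation}
Take expectations under $w\otimes r^{\otimes\ell}$. Given $y$, the terms $f(y,j_a)$ are independent and have mean $1$. Since $\ln F\leq F-1$, the correlation is
\begin{equation}
\E[F\ln F]\leq\E F^2-1=\frac{\E f^2-1}{\ell}.
\end{equation}
Finally, $t_1(y,j)\leq r(j)$ gives
\begin{equation}
\E f^2\leq\sum_{y\in\supp w}\sum_j\frac{t_1(y,j)}{w(y)}\leq k.\qedhere
\end{equation}
\end{proof}

\begin{lemma}[Necessary conditions]
\label{lem:converse}
Every $w\in\R$ satisfies $D(w\Vert q')\leq D(p\Vert q)$ and $D_0(w\Vert q')\leq D_0(p\Vert q)$. If the first inequality is an equality, then $(p,q)$ and $(w,q')$ have the same relative spectrum.
\end{lemma}

\begin{proof}
Take a protocol with output $w$. This time feed $(X,I)\sim q\otimes\eta$ into $\Lambda$, and call the result $(Y,J)\sim q'\otimes\eta$. The likelihood ratios
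\begin{equation}
L:=\frac{p(X)\,r(I)}{q(X)\,\eta(I)},\qquad L':=\frac{t(Y,J)}{q'(Y)\,\eta(J)}
\end{equation}
satisfy $\E[L\,|\,Y,J]=L'$. By Jensen's inequality,
\begin{align}
&D(p\Vert q)+D(r\Vert\eta)=\E[L\ln L]\geq\E[L'\ln L']\nonumber\\
&\qquad=D(t\Vert w\otimes r)+D(w\Vert q')+D(r\Vert\eta),
\label{eq:jensen}
\end{align}
which proves the first inequality.

Almost surely, $X\in S$ implies $L>0$, hence $L'>0$, hence $w(Y)>0$. So $q(S)\leq q'(\supp w)$, which is the second inequality.

Suppose that $D(w\Vert q')=D(p\Vert q)$. Then \eqref{eq:jensen} forces $t=w\otimes r$, and the strict convexity of $s\ln s$ forces $L=L'$ almost surely. For each integer $m\geq1$, cancel the positive factor $\E[(r(I)/\eta(I))^m]$ from $\E L^m=\E (L')^m$ to obtain
\begin{equation}
\E\left[\left(\frac{p(X)}{q(X)}\right)^m\right]=\E\left[\left(\frac{w(Y)}{q'(Y)}\right)^m\right].
\end{equation}
By polynomial interpolation, two finitely supported laws with the same moments are equal. Since $q$ and $q'$ have full support, the supports of these two laws are the two relative spectra.
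\end{proof}

\section{Proof of Theorem 1}
\label{app:thm1}

\begin{proof}
Assume statement 1, and put $B:=\supp p'$. The condition on $D_0$ says that $q'(B)\geq q(S)$. Let $\mathcal{A}$ be the affine space of real vectors supported in $B$ whose entries sum to one. By Lemma~\ref{lem:choice}, $\R\cap\mathcal{A}$ is convex.

Since $p'$ is strictly positive on $B$, every $v\in\mathcal{A}$ close enough to $p'$ is a distribution with $D(v\Vert q')<D(p\Vert q)$. By Lemma~\ref{lem:counter}, each such $v$ lies in the closure of $\R\cap\mathcal{A}$. Thus $p'$ is interior to this closure in $\mathcal{A}$, and (F2) gives $p'\in\R$. Lemma~\ref{lem:choice} with $\ell\geq k/\gamma$ now gives statement 2.

Conversely, statement 2 gives $p'\in\R$. If the relative spectra differ, then Lemma~\ref{lem:converse} gives statement 1.
\end{proof}

\section{Proof of Theorem 2}
\label{app:thm2}

\begin{proof}
Assume statement 1. If $p'=q'$, use a one-letter catalyst and the channel that discards its input and prepares $q'$. Otherwise $D(p'\Vert q')>0$. Put $v:=(1-\frac\varepsilon2)p'+\frac\varepsilon2q'$. Then $\frac12\Vert v-p'\Vert_1\leq\frac\varepsilon2$, and by convexity
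\begin{equation}
D(v\Vert q')\leq\left(1-\tfrac\varepsilon2\right)D(p'\Vert q')<D(p\Vert q).
\end{equation}
Lemma~\ref{lem:counter} with $B=\X$ gives some $p'_\varepsilon\in\R$ with $\frac12\Vert p'_\varepsilon-v\Vert_1\leq\frac\varepsilon2$, so that (c) holds. Lemma~\ref{lem:choice} with $\ell\geq k/\gamma$ gives a protocol with output $p'_\varepsilon$ and correlation less than $\gamma$, which is (a), (b), and (d).

Conversely, statement 2 and Lemma~\ref{lem:converse} give $D(p'_\varepsilon\Vert q')\leq D(p\Vert q)$ for every $\varepsilon$. Let $\varepsilon\to0$ and use continuity.
\end{proof}

\section{Proof of Corollary 1}
\label{app:cor}

\begin{proof}
Apply Theorem~\ref{thm:approx} with $q=q'$ uniform. Then $D(p\Vert q)=\ln k-H(p)$, and condition (b) says that $\Lambda$ is doubly stochastic. If $\Lambda$ is allowed to act on a catalyst alphabet larger than $\supp r$, the converse is unchanged, because \eqref{eq:jensen} also holds with $\eta$ uniform on that alphabet.
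\end{proof}

\end{document}
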